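# Cross Terms of Positive Semi-definite and Sum of Squares Biquadratic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calderón showed in 1973 that every positive semi-definite (PSD) $m\times 2$ biquadratic polynomial is a sum of squares (SOS). Choi showed in 1975 that this fails in size $3\times 3$. We determine what happens when the cross terms are restricted to a prescribed set $S$ and the diagonal terms remain arbitrary. Attach to the term $x_ix_ky_jy_l$ the box $\{i,k\}\times\{j,l\}$. We prove that all real PSD biquadratic polynomials with cross terms in $S$ are SOS if and only if the $m\times n$ index grid can be partitioned into product sets, each with at most two rows or at most two columns, without cutting any box of $S$. This condition can be tested in polynomial time. It follows that, in any size, a PSD biquadratic polynomial with $p$ full-cross terms and $q$ half-cross terms is SOS if $2p+q\le 3$, and that every other pair $(p,q)$ admits a counterexample in some size. We also show that a PSD biquadratic polynomial which is not SOS has at least eight terms, and that this bound is attained.

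## 1 Introduction

Hilbert [9] determined in 1888 the degrees and numbers of variables for which every positive semi-definite (PSD) form is a sum of squares (SOS). The corresponding problem for real $m\times n$ biquadratic polynomials
$$f(\mathbf x,\mathbf y)=\sum_{i,k}\sum_{j,l}a_{ijkl}\,x_ix_ky_jy_l,\qquad \mathbf x\in\mathbb R^m,\ \mathbf y\in\mathbb R^n,$$
was solved in the 1970s. Calderón [5] proved that PSD implies SOS when $\min(m,n)\le 2$. Choi [6] then found the $3\times3$ PSD non-SOS (PNS) polynomial
$$f_C=\sum_{i=0}^{2}\left(x_i^2y_i^2+2x_i^2y_{i+1}^2-2x_ix_{i+1}y_iy_{i+1}\right),\tag{1}$$
where indices are taken modulo $3$.

In 2025, Cui, Qi and Xu [7] sorted the terms of a biquadratic polynomial into three kinds. For $i\ne k$ and $j\neq l$, these are the *diagonal terms* $x_i^2y_j^2$, the *half-cross terms* $x_i^2y_jy_l$ and $x_ix_ky_j^2$, and the *full-cross terms* $x_ix_ky_jy_l$. They constructed SOS forms of $2\times2$ PSD polynomials for three arrangements of cross terms, with arbitrary diagonal terms. In that size, the arrangement only affects how hard the SOS form is to find. In larger sizes it can affect whether one exists. So we ask:

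*For which arrangements of cross terms is every $m\times n$ PSD biquadratic polynomial SOS?*

The closest earlier results are as follows. Blekherman, Smith and Velasco [4] classified the lattice polytopes $Q$ for which PSD implies SOS on the space of all polynomials supported in $2Q$. Their theorem does not distinguish our spaces, which all have the same Newton polytope. Ahmadi, Dibek and Hall [1] settled the problem for a different sparse family, the separable plus quadratic polynomials. PSD biquadratic polynomials are known to be SOS under diagonal dominance [13] and under partial symmetry [11]. Xu, Cui and Qi [14] applied Calderón's theorem to $4\times 3$ polynomials in which $y_3$ occurs only in diagonal terms, and the easy half of our theorem extends their splitting argument. In the Hermitian setting, Gulati, Nechita and Park [8] found positivity and decomposability thresholds for a one-parameter family of maps attached to a graph.

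In this paper, we answer the question for every $m$, every $n$ and every set of cross terms. The answer is that PSD implies SOS only when the polynomial splits into pieces covered by Calderón's theorem.

In Section 2, we state the classification and prove its sufficiency part. In Section 3, we prove necessity in size $3\times3$, in three cases. In Section 4, we reduce all other sizes to this one and derive sharp bounds on the numbers of terms of a PNS polynomial. Section 5 lists some open questions.

## 2 Biquadratic Polynomials and Tilings

We call the indices of $\mathbf x$ *rows*, the indices of $\mathbf y$ *columns*, and the pairs $(i,j)$ *cells*. A *rectangle* is a nonempty product $I\times J$ of a set of rows and a set of columns, not necessarily consecutive. It is *thin* if $\min(|I|,|J|)\le2$, and *thick* otherwise. The *box* of $x_ix_ky_jy_l$ is $\{i,k\}\times\{j,l\}$. We say that this term *joins* the rows $i,k$ and the columns $j,l$. A half-cross term is *horizontal* if its box has one row, and *vertical* if its box has one column.

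A *pattern* is a set $S$ of half-cross and full-cross monomials. Let $V_S$ be the real span of $S$ and all diagonal monomials. A *tiling* for $S$ is a partition of the grid into rectangles such that each box of $S$ lies in one of them.

The *hull* of $I\times J$ and $I'\times J'$ is $(I\cup I')\times(J\cup J')$. The rectangles *spanned* by $S$ form the smallest family that contains all single cells and all boxes of $S$, and contains the hull of any two of its members that intersect. This is an analogue of the rectangle-merging process of bootstrap percolation [2].

Our main result is the following.

**Theorem 2.1.** *Let $S$ be a pattern on the $m\times n$ grid. The following statements are equivalent.*

*(a) Every PSD polynomial in $V_S$ is SOS.*

*(b) $S$ has a tiling by thin rectangles.*

*(c) $S$ spans no thick rectangle.*

*If they fail, then there is a PNS polynomial, positive whenever $\mathbf x,\mathbf y\ne0$, whose set of cross terms is exactly $S$.*

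We call $S$ *good* if (a) holds, and *bad* otherwise. Badness is preserved by adding terms, rows or columns, by permuting rows or columns, and by *transposition*, the exchange of $\mathbf x$ and $\mathbf y$.

**Proposition 2.2.** *Statements (b) and (c) are equivalent, and they imply (a). Moreover, if $I\times J$ is spanned by $S$, then the terms of $S$ with boxes in $I\times J$ form a connected graph on $I$ and a connected graph on $J$.*

*Proof.* Start with the list of all cells and boxes, and repeatedly replace two intersecting members by their hull. After at most $mn+|S|$ steps, we obtain a tiling by spanned rectangles. Thus (c) implies (b). By induction on the formation of hulls, every spanned rectangle lies in one tile of any tiling. Thus (b) implies (c). The same induction gives the connectivity statement.

Suppose that (b) holds and that $f\in V_S$ is PSD. For a tile $R$, let $f_R$ be obtained by setting to zero all variables outside the rows and columns of $R$. Each term of $f$ survives in exactly one $f_R$, so $f=\sum_Rf_R$. Each $f_R$ is PSD, and hence SOS by Calderón's theorem. ∎

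The merging process in this proof tests (b) in polynomial time. Connectivity alone does not make a pattern bad. For instance, the terms $x_0^2y_0y_1$, $x_0x_1y_2^2$, $x_2^2y_1y_2$, $x_1x_2y_0^2$ connect all rows and all columns of the $3\times3$ grid. Their boxes are disjoint, so they form a good pattern.

It remains to show that a pattern which spans a thick rectangle is bad. We will use three standard facts. First, the SOS cone is closed. Second, an SOS biquadratic polynomial can be written as
$$f=\|G\|^2,\qquad G(\mathbf x,\mathbf y)=\sum_{i,j}x_iy_j\,\mathbf v_{ij},\tag{2}$$
with vectors $\mathbf v_{ij}$ in a Euclidean space. The third is the following lemma.

**Lemma 2.3.** *Let $F$ and $g$ be biquadratic. Suppose that $F$ is PSD and that $g\ge0$ wherever $F=0$. Then for every $\varepsilon>0$ there is an $M$ such that $g+\varepsilon\|\mathbf x\|^2\|\mathbf y\|^2+MF$ is PSD.*

*Proof.* On the product of the unit spheres, the set where $g+\varepsilon\le0$ is compact, and $F$ is positive on it. ∎

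## 3 $3\times3$ Biquadratic Polynomials

In this section, rows and columns are indexed by $0,1,2$. Zeros are counted in the product of real projective spaces.

**Theorem 3.1.** *Every pattern that spans the $3\times3$ grid is bad.*

We first construct PNS polynomials in three cases, and then show that these cases suffice. The first two use the following lemma, which attaches a third row to a $2\times3$ polynomial with three zeros.

**Lemma 3.2.** *Let $T$ be a pattern on $\{0,1\}\times\{0,1,2\}$, and let $F\in V_T$ be PSD with exactly three zeros $p_1,p_2,p_3$. Let $\Gamma$ be the group of sign changes of the variables that fix every monomial of $T$. Let $\tau=x_ix_2y_hy_k$, where $i\in\{0,1\}$ and $h=k$ is allowed. Suppose that:*

*(i) for each $\Gamma$-orbit $O$ of zeros, some $g_O\in V_T$ is nonzero on $O$ and vanishes at the other zeros;*

*(ii) $y_h\neq0$ at the three zeros and, for some $j\ne h$, the values of the vector $(x_0,\ x_1,\ x_iy_jy_k/y_h^2)$ at the three zeros are linearly independent.*

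*Then $T\cup\{\tau\}$ is bad.*

*Proof.* Put $D=y_h^2+sy_j^2$, where $s>0$ is so small that the values of
$$\mathbf w=(x_0,\ x_1,\ x_iy_jy_k/D)$$
at $p_1,p_2,p_3$ are linearly independent. We regard biquadratic polynomials as functions on $X=\mathbb P^1\times\mathbb P^2$ by evaluating them at unit vectors. The group $\Gamma$ acts on $X$ by isometries and fixes every element of $V_T$. Normalize $g_O$ to be $1$ on $O$.

Choose disjoint closed balls $U_\nu$ around the $p_\nu$, of a common small radius, such that:

- $y_h\ne0$ on each $U_\nu$;
- $|g_O-g_O(p_\nu)|\le\frac14$ on $U_\nu$, for all $O$ and $\nu$;
- the values of $\mathbf w$ at any three points, one from each ball, are linearly independent.

Let $r\le3$ be the number of orbits, and put $F_t=F+\sum_Ot_Og_O$ for $t\in[-\delta,\delta]^r$. Choose $\delta>0$ so small that $F_t\ge\delta$ outside the balls for all such $t$. Let $\varepsilon=\sqrt{\delta/5}$ and $\varphi=x_i^2y_h^2y_k^2/D$, with $\varphi=0$ where $D=0$. The function $\varphi$ is $\Gamma$-invariant, is continuous on the balls, and satisfies $0\le\varphi\le1$ on $X$.

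For $p_\nu\in O$, define
$$\mu_O(t)=\min_{U_\nu}\,(F_t-\varepsilon^2\varphi).$$
This function is continuous in $t$. By invariance, it does not depend on the choice of $p_\nu\in O$. If $t_O=\delta$, then $\mu_O(t)\ge\frac34\delta-\frac24\delta-\frac15\delta>0$. If $t_O=-\delta$, then evaluation at $p_\nu$ gives $\mu_O(t)<0$.

The Poincaré–Miranda theorem [10] states that a continuous map from a cube in $\mathbb R^r$ to $\mathbb R^r$ with these signs on opposite faces has a zero. Fix such a $t$. Then $F_t-\varepsilon^2\varphi$ is nonnegative on $X$ and vanishes somewhere in each ball.

Now let $f=F_t+Dx_2^2-2\varepsilon\tau\in V_{T\cup\{\tau\}}$. Where $D\ne0$, we have
$$f=(F_t-\varepsilon^2\varphi)+D\left(x_2-\varepsilon x_iy_hy_k/D\right)^2 .$$
Hence $f$ is PSD, and above each ball it has a zero with $x_2=\varepsilon x_iy_hy_k/D$.

Suppose that $f$ is SOS. The coefficient of $x_2^2$ in $f$ is $D$, so in (2) we have
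$$G=x_2(y_h\mathbf v_{2h}+y_j\mathbf v_{2j})+G_0,\qquad\langle\mathbf v_{2h},\mathbf v_{2j}\rangle=0,\qquad\|\mathbf v_{2j}\|^2=s,$$
where $G_0$ does not involve $x_2$. Comparing the terms linear in $x_2$ gives
$$y_h\langle\mathbf v_{2h},G_0\rangle+y_j\langle\mathbf v_{2j},G_0\rangle=-\varepsilon x_iy_hy_k .$$
Therefore $\langle\mathbf v_{2j},G_0\rangle=y_h\,\ell(x_0,x_1)$ for a linear form $\ell$. At each of the three zeros of $f$ found above, $G=0$, and so
$$0=\langle\mathbf v_{2j},G\rangle=y_h\left(s\varepsilon\,x_iy_jy_k/D+\ell(x_0,x_1)\right).$$
Thus the three values of $\mathbf w$ lie in one plane through the origin. This contradicts the choice of the balls. ∎

### 3.1 Case I: Four Half-Cross Terms, Three of Them in Two Rows

**Proposition 3.3.** *Let $T$ consist of a vertical term $x_0x_1y_r^2$ and two horizontal terms, each in row $0$ or row $1$, which together connect the three columns. Then $T\cup\{x_ix_2y_h^2\}$ is bad for every $i\in\{0,1\}$ and every column $h$.*

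*Proof.* Let $U$ be the span of the functions $e^{-t},e^{-2t},e^{-3t}$. It carries the two inner products
$$B_0(u,v)=\int_0^\infty u'v'\,dt,\qquad B_1(u,v)=\int_0^\infty uv\,dt.$$
Put
$$F(\mathbf x,u)=\int_0^\infty(x_0u'+x_1u)^2\,dt=x_0^2B_0(u,u)+x_1^2B_1(u,u)-x_0x_1u(0)^2 .$$
This polynomial is PSD. Its zeros are $p_\nu=((1,\nu),e^{-\nu t})$ for $\nu=1,2,3$.

Let $a,b$ be the columns other than $r$, and let $W=\{u\in U:u(0)=0\}$. We choose coordinates $u=y_ru_r+y_au_a+y_bu_b$, with $u_a,u_b\in W$, so that $F\in V_T$. Up to exchanging $a$ and $b$, there are two possibilities for the horizontal terms, where $\alpha,\beta\in\{0,1\}$.

- They are $x_\alpha^2y_ry_a$ and $x_\beta^2y_ry_b$. Take a basis $u_a,u_b$ of $W$ which is orthogonal for both inner products. Take $u_r\notin W$, and add multiples of $u_a,u_b$ to it so that $B_{1-\alpha}(u_r,u_a)=B_{1-\beta}(u_r,u_b)=0$.
- They are $x_\alpha^2y_ry_a$ and $x_\beta^2y_ay_b$. Take $u_r\ne0$ orthogonal to $W$ for $B_{1-\alpha}$. Then take a nonzero $u_b\in W$ with $B_\alpha(u_r,u_b)=0$, and a nonzero $u_a\in W$ with $B_{1-\beta}(u_a,u_b)=0$.

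Both horizontal terms have nonzero coefficients in $F$. Otherwise, $F$ would be the sum of its restrictions to two complementary nonempty sets of columns. On the set not containing $r$, the restriction is $x_0^2B_0+x_1^2B_1$, which is positive definite for $\mathbf x\ne0$. The corresponding coordinates would then vanish at all three zeros. This is impossible, since the functions $e^{-\nu t}$ span $U$.

Thus the matrix of the quadratic form $F((1,\nu),\cdot)$ is PSD, and its nonzero off-diagonal entries form a path on three vertices. In particular, its diagonal entries are positive. If an end coordinate of a kernel vector is zero, then so is the middle coordinate. If the middle coordinate is zero, then so are both end coordinates. Hence no coordinate of any $p_\nu$ is zero.

We now check the hypotheses of Lemma 3.2, with $k=h$. The orbits are single points, since the values of $|x_1/x_0|$ at the zeros are distinct. The polynomials $y_r^2\prod_{\lambda\in\{1,2,3\}\setminus\{\nu\}}(x_1-\lambda x_0)$ give (i).

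For each column $j$, form the vector of values of $x_iy_j/y_h$ at $p_1,p_2,p_3$. These three vectors form a basis of $\mathbb R^3$, because the $\mathbf y$-parts of the zeros are linearly independent. So one of them lies outside the plane spanned by $(1,1,1)$ and $(1,2,3)$. The vector for $j=h$ lies in that plane. This gives (ii). ∎

### 3.2 Case II: A Full-Cross Term Meeting a Half-Cross Term

**Proposition 3.4.** *Let $T=\{x_0x_1y_0y_1,\ x_0^2y_0y_2\}$. Let $\tau$ be $x_ix_2y_0y_1$ or $x_ix_2y_h^2$, where $i\in\{0,1\}$ and $h\in\{0,1,2\}$. Then $T\cup\{\tau\}$ is bad.*

*Proof.* Let
$$F=(x_0y_1-x_1y_0)^2+(x_0y_1-x_1y_2)^2+(x_1y_1-2x_0y_0+x_0y_2)^2 .$$
Its cross terms are $-6x_0x_1y_0y_1-4x_0^2y_0y_2$, so $F\in V_T$. As linear forms in $\mathbf y$, the three brackets have determinant $\pm x_1(x_1^2-x_0^2)$. Hence $F$ has exactly the three zeros
$$p_1=((1,1),(1,1,1)),\quad p_2=((1,-1),(1,-1,1)),\quad p_3=((1,0),(1,0,2)).$$
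Changing the signs of $x_1$ and $y_1$ fixes $T$ and exchanges $p_1$ with $p_2$. The polynomials $x_1^2y_0^2$ and $(x_0^2-x_1^2)y_0^2$ therefore give condition (i) of Lemma 3.2.

The independence in condition (ii) means that the values $(c_1,c_2,c_3)$ of $x_iy_jy_k/y_h^2$ at the zeros satisfy $c_1+c_2\ne2c_3$. The following table verifies (ii) for six of the eight terms $\tau$.

| $\tau$ | $(h,k,j)$ | $(c_1,c_2,c_3)$ |
|---|---|---|
| $x_0x_2y_0^2$ | $(0,0,2)$ | $(1,1,2)$ |
| $x_0x_2y_2^2$ | $(2,2,0)$ | $(1,1,1/2)$ |
| $x_1x_2y_0^2$ | $(0,0,1)$ | $(1,1,0)$ |
| $x_1x_2y_2^2$ | $(2,2,1)$ | $(1,1,0)$ |
| $x_0x_2y_0y_1$ | $(0,1,1)$ | $(1,1,0)$ |
| $x_1x_2y_0y_1$ | $(0,1,2)$ | $(1,1,0)$ |

If $\tau=x_0x_2y_1^2$, we transpose the pattern and then exchange $x_0$ with $x_1$. The result is $T\cup\{x_1x_2y_0^2\}$, which is in the table.

It remains to treat $\tau=x_1x_2y_1^2$. Let $f=2N-x_0x_1y_0y_1$, where
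$$N=x_0^2(y_2-y_0)^2+(x_2-x_1)^2y_1^2+x_0^2y_1^2+x_1^2y_2^2+x_2^2y_0^2 .$$
Write $P=|x_0x_1y_0y_1|$. If $|y_0|\le2|y_2|$, then $P\le2|x_0y_1||x_1y_2|\le N$. If $|x_1|\le2|x_2|$, then $P\le2|x_0y_1||x_2y_0|\le N$. Otherwise,
$$P\le4\,|x_0(y_2-y_0)|\,|(x_2-x_1)y_1|\le2N.$$
Thus $f$ is PSD.

In a representation (2) of $f$, we would have $\mathbf v_{10}=\mathbf v_{22}=0$, $\mathbf v_{02}=-\mathbf v_{00}$ and $\mathbf v_{21}=-\mathbf v_{11}$. The coefficients of $x_0x_1y_0y_1$ and $x_0x_2y_1y_2$ would then both equal $2\langle\mathbf v_{00},\mathbf v_{11}\rangle$. But these coefficients are $-1$ and $0$. So $f$ is not SOS. ∎

### 3.3 Case III: Two Squares with One Common Cell

Here we use Hilbert's idea of a linear relation among point evaluations; see [3, 12].

**Proposition 3.5.** *For each $i=1,2$, let $T_i$ be either $\{x_0x_iy_0y_i\}$ or $\{x_i^2y_0y_i,\ x_0x_iy_i^2\}$. Then $T_1\cup T_2$ is bad.*

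*Proof.* If $T_i$ is of the first kind, put
$$F_i=(x_iy_i-x_0y_0)^2+(x_iy_0-x_0y_i)^2,\qquad(a_i,b_i)=(1,-1).$$
If it is of the second kind, put
$$F_i=4(x_iy_i-x_0y_0)^2+(2x_iy_0+2x_0y_i-5x_iy_i)^2,\qquad(a_i,b_i)=(2,\tfrac12).$$
In both cases $F_i\in V_{T_i}$. It vanishes exactly when $(x_0,x_i)=0$, or $(y_0,y_i)=0$, or $x_0y_0\ne0$ and $x_i/x_0=y_0/y_i\in\{a_i,b_i\}$.

Hence $F=F_1+F_2$ has six zeros. They are the coordinate points $(\mathbf e_1,\mathbf e_2)$ and $(\mathbf e_2,\mathbf e_1)$, and the four points
$$p(\alpha,\beta)=\big((1,\alpha,\beta),(1,\alpha^{-1},\beta^{-1})\big),\qquad\alpha\in\{a_1,b_1\},\ \beta\in\{a_2,b_2\}.$$
Every bilinear map $G$ satisfies
$$G(p(a_1,a_2))-G(p(a_1,b_2))-G(p(b_1,a_2))+G(p(b_1,b_2))=c\,G(\mathbf e_1,\mathbf e_2)+c'\,G(\mathbf e_2,\mathbf e_1),\tag{3}$$
where $c=(a_1-b_1)(a_2^{-1}-b_2^{-1})\ne0$ and $c'=(a_2-b_2)(a_1^{-1}-b_1^{-1})$.

The polynomial $g=(x_1^2-b_1^2x_0^2)(y_2^2-a_2^{-2}y_0^2)$ has only diagonal terms. It satisfies
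$$g(\mathbf e_1,\mathbf e_2)=1,\qquad g(p(a_1,b_2))=\gamma:=(a_1^2-b_1^2)(b_2^{-2}-a_2^{-2})\ge0,$$
and it vanishes at the other four zeros of $F$.

Suppose that the pattern is good. By Lemma 2.3, for every $\varepsilon>0$ there is an SOS polynomial $\|G_\varepsilon\|^2$ which agrees with $g+\varepsilon\|\mathbf x\|^2\|\mathbf y\|^2$ at the six points. Apply (3) to $G_\varepsilon$ and let $\varepsilon\to0$. Four of the six vectors tend to zero, so $\sqrt\gamma=|c|$.

If some $T_i$ is of the first kind, then $\gamma=0$, while $c\neq0$. Otherwise, $\sqrt\gamma=15/4$ and $|c|=9/4$. Both alternatives give a contradiction. ∎

### 3.4 Proof of Theorem 3.1

Let $S$ span the grid. A *hook* is a pair consisting of a horizontal term and a vertical term whose boxes share a cell, called its *corner*. A hook spans a $2\times2$ square.

The pattern $S$ contains a full-cross term or a hook. Otherwise, each connected cluster of boxes would lie in one row or one column. These clusters and the remaining cells would form a thin tiling.

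So we may assume that $\{0,1\}\times\{0,1\}$ is spanned by a full-cross term $\rho$ or, if $S$ has none, by a hook $H$. By Proposition 2.2, some $\sigma\in S$ joins column $2$ to another column, and some $\tau\in S$ joins row $2$ to another row. Below, the three propositions are applied after relabeling rows and columns as needed.

*Suppose first that $\rho$ exists.* If two full-cross boxes share exactly one cell, Proposition 3.5 applies. Assume that this does not happen. Then $\sigma$ is horizontal, or full-cross with rows $\{0,1\}$. Likewise, $\tau$ is vertical, or full-cross with columns $\{0,1\}$. They are not both full-cross, since their boxes would then share exactly one cell. After transposition, we may assume that $\sigma$ is horizontal.

If $\tau$ is full-cross, then the box of $\sigma$ meets that of $\rho$ or that of $\tau$, and Proposition 3.4 applies. If $\tau$ is vertical, then Proposition 3.4 or its transpose applies unless $\sigma$ lies in row $2$ and $\tau$ lies in column $2$. In that event, $\sigma$ and $\tau$ form a hook with corner $(2,2)$, and Proposition 3.5 applies.

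*Suppose now that $S$ has no full-cross term.* Proposition 3.3 or its transpose applies to $H\cup\{\sigma,\tau\}$ unless $\sigma$ and $\tau$ form a hook $H'$ with corner $(2,2)$. We may then assume that $H'$ spans $\{0,2\}\times\{0,2\}$. Exchanging the roles of $H$ and $H'$, we see that Proposition 3.3 or its transpose applies unless $H$ has corner $(1,1)$. In this last case, Proposition 3.5 applies. ∎

## 4 $m\times n$ Biquadratic Polynomials

A pattern which spans a thick rectangle need not span a $3\times3$ one. For $n\ge3$, consider the terms
$$x_0x_1y_1^2,\qquad x_1^2y_jy_{j+1}\quad(1\le j<n),\qquad x_0x_2y_n^2.\tag{4}$$
They span a $3\times n$ grid, but deleting any one of them leaves a pattern with a thin tiling. We therefore need a second way to make a pattern smaller.

Call a horizontal term $\sigma=x_i^2y_jy_l\in S$ *contractible at $l$* if every term of $S$ that contains $y_l$ also contains $x_i$. Let $S/\sigma$ be obtained by substituting $y_j$ for $y_l$ and discarding diagonal monomials. It is a pattern on the grid without column $l$. Vertical terms are contracted in the transposed way.

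**Lemma 4.1.** *If $\sigma$ is contractible and $S/\sigma$ is bad, then $S$ is bad.*

*Proof.* Let $f'\in V_{S/\sigma}$ be PNS. Replace each of its cross monomials by a preimage in $S$, and call the result $g\in V_S$. Every monomial that is changed contains $x_i$. Thus $g=f'\ge0$ wherever $F=x_i^2(y_l-y_j)^2$ vanishes.

By Lemma 2.3, for each $\varepsilon>0$ the space $V_S$ contains a PSD polynomial $f=g+\varepsilon\|\mathbf x\|^2\|\mathbf y\|^2+MF$. Its restriction to $y_l=y_j$ does not depend on $M$, and tends to $f'$ as $\varepsilon\to0$. For small $\varepsilon$, this restriction is not SOS. Hence $f$ is not SOS. ∎

Fix two rows $i\ne k$ and a set $K$ of columns. A *rung* is a term divisible by $x_ix_k$. An *arm of length $d\ge0$ from $K$* consists of a rung $\rho$ and $d$ horizontal terms in these two rows, subject to the following conditions.

- The horizontal terms form a path of columns $j_0,\dots,j_d$, with $j_0\in K$.
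- The column $j_d$ belongs to $\rho$, and no other column of $\rho$ lies on the path.
- If $d\ge1$, then $j_0$ is the only column of the arm in $K$.

An arm $A$ spans $\{i,k\}\times J_A$, where $J_A$ is its set of columns. Suppose that $d\ge1$ and that no term of the pattern outside $A$ uses column $j_d$. Then the last horizontal term is contractible at $j_d$, and the contraction turns $A$ into an arm of length $d-1$. We call this *shortening* the arm.

Every spanned rectangle $\{i,k\}\times J$ with $J\cap K\ne\emptyset$ contains an arm from $K$. Indeed, by Proposition 2.2 it contains a rung, and its terms connect $J$. Take a shortest path from $J\cap K$ to a column of a rung. Every full-cross term in this rectangle is a rung, so minimality gives all the required properties.

*Proof of Theorem 2.1.* We show that $S$ is bad if it spans a thick rectangle. Cells and boxes are thin, so there are two intersecting thin spanned rectangles with a thick hull. Enlarge them to rectangles $R=I\times J$ and $R'=I'\times J'$ which are maximal among the thin spanned rectangles. Neither contains the other, since their hull is thick. Say that a term *leaves* a rectangle if its box meets that rectangle but is not contained in it.

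*Case (i): some $\tau\in S$ leaves $R$ or $R'$, say $R$.* By maximality, the hull of $R$ and the box of $\tau$ is thick. The box adds at most one row and one column, so $|I|,|J|\geq2$. After transposing and relabeling, we may assume that $I=\{0,1\}$ and that $\tau$ has box $\{0,2\}\times K$, where $J\cap K\ne\emptyset$ and $|J\cup K|\ge3$. Take an arm $A$ from $K$ in $R$, and consider the subpattern $A\cup\{\tau\}$.

If $|J_A\cup K|>3$, then $A$ has positive length, and shortening it lowers $|J_A\cup K|$ by one. We shorten it until this number is three. If instead $|J_A\cup K|<3$, we use the connectivity of $J$ to add terms of $S$ inside $R$. Each added term joins one new column to the current column set $J_A$, and we stop when $|J_A\cup K|=3$.

In either event, the resulting pattern spans $\{0,1\}\times J_A$ and contains $\tau$. Hence it spans a $3\times3$ grid. By Theorem 3.1 and Lemma 4.1, $S$ is bad.

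*Case (ii): no term leaves $R$ or $R'$.* If $I\subseteq I'$, then $J\not\subseteq J'$, and a term inside $R$ joining $J\cap J'$ to $J\setminus J'$ would leave $R'$. Thus $I\not\subseteq I'$. In the same way, $I'\not\subseteq I$, $J\not\subseteq J'$ and $J'\not\subseteq J$. So all four sets have at least two elements. After transposing and relabeling, we have $|I|=2$ and $I\cap I'=\{0\}$.

No rung in $R$ has a column in $J'$, since it would leave $R'$. An arm $A$ from $J'$ in $R$ therefore has positive length, and $J_A\cap J'$ is a single column $j_0$.

If $|I'|=2$, take an arm $A'$ from $\{j_0\}$ in $R'$. Otherwise $|J'|=2$, and we take a transposed arm $A'$ from the row set $\{0\}$ in $R'$. This arm also has positive length, because a rung of $R'$ through $(0,j_0)$ would leave $R$.

The rectangles spanned by $A$ and $A'$ each have at least two rows and two columns. They share exactly one row and one column. As long as one of them is larger than $2\times2$, we can shorten its arm within $A\cup A'$, and these properties are preserved. We end with two spanned $2\times2$ squares sharing one cell. Their hull is a $3\times3$ grid, so $S$ is bad by Theorem 3.1 and Lemma 4.1.

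Together with Proposition 2.2, this proves the equivalence of (a), (b) and (c). Finally, let $f\in V_S$ be PNS. For small $\varepsilon>0$, the polynomial $f+\varepsilon\|\mathbf x\|^2\|\mathbf y\|^2$ is positive on the product of the unit spheres and is not SOS. Both properties are open, so we may perturb it within $V_S$ until every monomial of $S$ occurs. ∎

We now give some consequences. The first and third of the three cases in [7] have natural $m\times n$ versions, and Theorem 2.1 decides both.

**Corollary 4.2.** *(i) A pattern with no half-cross term is good if and only if no two of its boxes share exactly one cell.*

*(ii) The pattern formed by all terms $x_0^2y_0y_j$ with $j\ne0$ and all terms $x_0x_iy_0^2$ with $i\ne0$ is good if and only if $\min(m,n)\le2$.*

*Proof.* (i) Two boxes sharing exactly one cell have a thick hull. Suppose that there is no such pair. Then any two intersecting boxes have the same rows or the same columns. A box cannot meet both another box with the same rows and another box with the same columns, since those two would share exactly one cell. So in each connected cluster, all boxes have the same rows or all have the same columns. The clusters and the remaining cells form a thin tiling.

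(ii) This pattern spans the whole grid. ∎

**Corollary 4.3.** *A PSD biquadratic polynomial of any size with $p$ full-cross terms and $q$ half-cross terms is SOS if $2p+q\le3$. If $2p+q\ge4$, then in some size there is a PNS biquadratic polynomial with exactly $p$ full-cross terms and $q$ half-cross terms.*

*Proof.* The two connected graphs of a thick spanned rectangle have at least four edges in total. A full-cross term supplies two edges, and a half-cross term supplies one. This proves the first assertion.

Proposition 3.5 gives bad patterns with $(p,q)=(2,0)$, $(1,2)$ and $(0,4)$. Every pair with $2p+q\ge4$ is reached from one of these by adding terms on a large enough grid. Now apply the last statement of Theorem 2.1. ∎

**Example 4.4.** We give an explicit PNS polynomial with no full-cross term. Let
$$(z_1,\dots,z_6)=(x_0y_0,\ x_0y_1,\ x_1y_1,\ x_1y_2,\ x_2y_2,\ x_2y_0),$$
so that $z_1z_3z_5=z_2z_4z_6$. The polynomial
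$$f=9\sum_{k=1}^4(z_k-z_{k+1})^2-z_3^2+16z_6^2\tag{5}$$
has exactly four cross terms, all half-cross.

Suppose that $f<0$ at some point. Then $z_3\ne0$, and we may scale so that $z_3=1$. The four differences in (5) are then smaller than $1/3$ in absolute value. Hence $z_2,z_4>2/3$, and the ratios $z_1/z_2$ and $z_5/z_4$ exceed $1/2$. This gives $z_6>1/4$ and $f>0$, a contradiction. So $f$ is PSD.

To see that $f$ is not SOS, we argue as in [6]. The three missing diagonal terms force every square in an SOS form to involve only $z_1,\dots,z_6$. The products $z_kz_l$ with $k\le l$ are distinct monomials. So (5) would be a PSD quadratic form in six independent variables. But it takes the value $-1$ at $(1,1,1,1,1,0)$.

**Corollary 4.5.** *Over all sizes, the least number of terms of a PNS biquadratic polynomial is eight.*

*Proof.* Delete one cross term from Choi's polynomial (1). In the notation of Example 4.4, we obtain
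$$f=z_1^2+z_3^2+z_5^2+2(z_2^2+z_4^2+z_6^2)-2z_1z_3-2z_3z_5 .$$
It is PSD, since $f(\mathbf x,\mathbf y)\ge f_C(|\mathbf x|,|\mathbf y|)$, with absolute values taken entrywise. As a quadratic form in the $z_k$, it equals $-1$ at $(1,0,1,0,1,0)$. So it is not SOS, as in Example 4.4.

By Corollary 4.3, a PNS polynomial has at least two cross terms. It remains to show that a PSD polynomial $f$ with at most five diagonal terms is SOS.

Let $E$ be the set of cells of these diagonal terms, viewed as the edges of a bipartite graph. The restriction of $f$ to any box is SOS by Calderón's theorem, and its squares involve only cells of $E$. Hence $f=Q(\mathbf z)$, where $Q$ is a quadratic form in the monomials $z_{ij}=x_iy_j$ with $(i,j)\in E$.

If $E$ is a forest, then $\mathbf z$ attains every vector with nonzero entries. So $Q$ is PSD and $f$ is SOS. Otherwise, $E$ is a $4$-cycle with at most one further edge. Then $\mathbf z$ fills a dense subset of a real quadric $z_{ij}z_{kl}=z_{il}z_{kj}$. This quadric is a variety of minimal degree with Zariski dense real points. By [4], every quadratic form which is nonnegative on it agrees on it with a sum of squares of linear forms. Again $f$ is SOS. ∎

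## 5 Conclusions and Open Questions

The theorems of Calderón and Choi decide the PSD–SOS problem when all cross terms are allowed. Theorem 2.1 decides it for every prescribed set of cross terms, with the diagonal terms left free. By (4), minimal bad patterns can have arbitrarily many terms. Nevertheless, every bad pattern reduces by deletion and contraction to one of the three $3\times3$ cases of Section 3.

We leave three questions open. First, what is the classification when some diagonal terms are also required to vanish, as for the degenerated polynomials of [7]? A thin tiling remains sufficient, but it is no longer necessary. For instance, the four cross terms of (5) have no thin tiling, yet by the proof of Corollary 4.5 they give only SOS polynomials among the PSD ones if the diagonal terms are limited to $z_1^2,\dots,z_5^2$. Second, is there a tiling criterion for polynomials which are quadratic in each of three or more groups of variables? Third, which sparsity patterns force a positive map between complex matrix algebras to be decomposable?
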